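\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathsf R}
\newcommand{\Lf}{\mathsf L}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[The horizon of average predictive control]{The horizon of average predictive control for the logistic mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Average predictive control stabilizes cycles of length $T$ by replacing a mapping with a linear combination of $N$ of its iterates. We ask how large $N$ must be if one control is to stabilize all $T$-cycles at once. Consider the logistic mapping $hx(1-x)$, where either $h>4$, or $h<4$ and the mapping is mixing on its core interval. We prove that, outside a set of parameters of Hausdorff dimension zero, the least $N$ is $e^{\gamma T+o(T)}$, where
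$$\gamma=\sup_\nu\min\{H(\nu),\ \chi(\nu)-\chi_*\}>0 .$$
Here $H(\nu)$ and $\chi(\nu)$ are the entropy and the Lyapunov exponent of an invariant measure, and $\chi_*$ is the infimum of the exponents of cycles. For convex combinations and cycles with negative multipliers, the same holds with $\chi(\nu)-\chi_*$ halved. The lower bounds rest on a separation estimate for multipliers. At $h=4$ three iterates suffice for every $T\ge2$, although $\gamma\to\frac12\log2$ as $h$ decreases to $4$.
\end{abstract}

\maketitle

\section{Introduction}

The number of unstable cycles of a chaotic mapping typically grows exponentially with their length. A control that vanishes on such a cycle and makes it attracting serves two purposes: it regularizes the motion \cite{OGY}, and it computes a cycle that was not known in advance.

Predictive controls form their feedback from future states of the uncontrolled system. They go back to Ushio and Yamamoto \cite{UY} and Polyak \cite{P}. Dmitrishin, Iacob and Stokolos \cite{DIS} allowed an arbitrary linear combination of $N$ iterates and reduced stability to an inequality for a polynomial of degree $N-1$. Their designs are of two kinds. Known multipliers are made zeros of the polynomial, while for an equilibrium with multipliers in a known interval a Chebyshev polynomial is used. Ayers et al.\ \cite{A} showed that for the generalized tent mapping a single control with $N=2$ stabilizes every $T$-cycle whose multiplier has a given sign. For related schemes, Bick, Kolodziejski and Timme \cite{BKT} studied which cycles can be stabilized when the gain is tuned to each cycle separately.

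The tent mapping is special, because its $T$-cycles have only two multipliers. For a mapping with variable slope, the multipliers form a large finite set that spreads over exponentially different sizes. Since the cycles are unknown, one would like a control that misses none of them. How many iterates does such a control need? We are not aware of earlier work on this question.

We answer it for the logistic mapping, for all mixing parameters outside a set of Hausdorff dimension zero. The number of iterates grows exponentially, at a rate determined by a competition between entropy and Lyapunov exponent (Theorem \ref{main}). This rate is attained by a product of the two designs of \cite{DIS}: a Chebyshev polynomial handles the numerous small multipliers, and the rare large ones are made zeros. Such products are familiar from the conjugate gradient method \cite{AL}, as is the use of potential theory for discrete spectra \cite{BK}.

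The main work is to show that no other polynomial does better. This would be false if the multipliers were repeated or tightly clustered. Counting and equidistribution theorems such as \cite{OW,PS} count with multiplicity and do not rule this out. We therefore prove a separation estimate. The cycles are continued in the parameter until they almost meet the critical point, where pieces of their itineraries can be read from the singularities of their multipliers. The subsequent exclusion of parameters is of the kind used by Dolgopyat and Jakobson \cite{DJ} for lengths of closed geodesics. We also adjust multipliers by means of homoclinic orbits, a device used for rigidity theorems in \cite{ES,JX}.

Section 2 states the problem. Section 3 constructs cycles with prescribed and separated multipliers, and Section 4 proves the main theorem. Section 5 evaluates the rates near $h=4$ and for large $h$.

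\section{Problem statement}

Consider the system
\begin{equation}\label{sys}
x_{n+1}=f(x_n),\qquad f(x)=hx(1-x),
\end{equation}
and the control system of \cite{DIS},
\begin{equation}\label{ctrl}
x_{n+1}=\sum_{j=1}^N\theta_jf^{((j-1)T+1)}(x_n),\qquad\theta_j\in\mathbb R,\quad\sum_{j=1}^N\theta_j=1,
\end{equation}
where $f^{(k)}$ is the $k$-th iterate. We call $N$ the \emph{horizon} and put $r(\mu)=\sum_j\theta_j\mu^{j-1}$, so that $r(1)=1$.

A $T$-cycle is a periodic orbit of least period $T$. A $T$-cycle of \eqref{sys} with multiplier $\mu$ is also a cycle of \eqref{ctrl}, with multiplier $\mu\,r(\mu)^T$ \cite[Lemma 3.1]{DIS}. The control \emph{stabilizes} it if
\begin{equation}\label{stab}
|\mu|\,|r(\mu)|^T<1 .
\end{equation}
Our lower bounds use only the non-strict inequality, which is necessary for Lyapunov stability.

A control is \emph{convex} if all $\theta_j\ge0$. Convex controls preserve invariant intervals, but cannot stabilize a cycle with $\mu>1$. Accordingly, we define two numbers:
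\begin{itemize}
\item $N_T$ is the least horizon of a control that stabilizes all $T$-cycles;
\item $N_T^+$ is the least horizon of a convex control that stabilizes all $T$-cycles with negative multiplier.
\end{itemize}

For $h\le4$ let $X$ be the core interval $[f^{(2)}(\frac12),f(\frac12)]$. For $h>4$ let $X$ be the Cantor set of points with bounded orbits. Let $\HH$ consist of all $h\ge4$ and of those $h\in(3.6,4)$ for which $f$ is topologically mixing on $X$. The latter form a set of positive measure \cite{J,Y}.

For $h\in\HH$ the following facts are standard \cite{MS}. All cycles of length $T\ge2$ lie in $X$, and all cycles are repelling. The preimages of the nonzero fixed point are dense in $X$. Distinct points of $X$ whose orbits avoid the critical point have distinct itineraries.

For an invariant probability measure $\nu$ on $X$, let $H(\nu)$ be its entropy and let $\chi(\nu)=\int\log|f'|\,d\nu$. Let $\chi_*\ge0$ be the infimum of $\frac1n\log|\mu|$ over the cycles in $X$ of all lengths $n\geq1$. For $\alpha\in\{\frac12,1\}$ put
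\begin{equation}\label{gamma}
\gamma_\alpha=\sup_\nu\ \min\bigl\{H(\nu),\ \alpha(\chi(\nu)-\chi_*)\bigr\}.
\end{equation}
We shall show that $\gamma_1$ governs $N_T$ and $\gamma_{1/2}$ governs $N_T^+$. The letters $C$ and $c$ denote positive constants independent of $T$, which may change from line to line.

\section{Constructing cycles with prescribed multipliers}

The substitution $x\mapsto h(x-\frac12)$ turns $f$ into $Q(x)=a-x^2$, where $a=h(h-2)/4$. Thus $h=4$ corresponds to $a=2$. We keep the notation $X$ and $\HH$ in these coordinates. The positive fixed point $p=p(a)$ has multiplier $\lambda=-2p<-1$.

Using the principal square root, put
$$g_\R(z)=\sqrt{a-z},\qquad g_\Lf(z)=-\sqrt{a-z}.$$
For a word $w=s_1\dots s_n$ in the letters $\R,\Lf$, put $g_w=g_{s_1}\circ\dots\circ g_{s_n}$. The $n$ numbers under the roots are the \emph{radicands} of $g_w$. We call $g_w$ \emph{regular} at a point if no radicand lies in $(-\infty,0]$. Regular branches given by different words of equal length have disjoint images.

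If $g_\omega$ is regular at a real fixed point $x$, then $x$ is periodic with itinerary $\omega\omega\dots$. The sign of $\mu=1/g_\omega'(x)$ is determined by the parity of the number of letters $\R$ in $\omega$, and
\begin{equation}\label{ell}
\ell_\omega:=\log|\mu|=\sum\log\bigl(2\sqrt{\text{radicand}}\,\bigr).
\end{equation}

Let $G=(a-a^2,a)$. This is the interior of $X$ if $a\le2$, and it contains $X$ if $a>2$. The decreasing map $g_\R$ sends $G$ onto $(0,a)\subset G$. Its iterates converge to $p$, since the two points of the $2$-cycle of $Q$ have opposite signs. For $a\in\HH$ we have $-p\in G$, since otherwise $Q$ would exchange the two sides of $p$ in $X$.

We work with parameters in $\HH$ whose critical orbit is infinite. This discards a countable set, which contains $a=2$.

\subsection{A horseshoe}

\begin{lemma}\label{horse}
Fix such a parameter. Let $\nu$ be a finite convex combination of ergodic measures with positive exponents, and let $\varepsilon>0$. There are a closed interval $J$ centred at $p$, integers $m,n$, a nonempty set $W_1$ of at least $e^{n(H(\nu)-\varepsilon)}$ words, and a word $u_0$, with the following properties. The words of $W_1\cup\{u_0\}$ have length $n$, begin with $\R$, and contain $\Lf$. For every word $w$ of
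$$W=W_1\cup\{u_0,\ \R,\ \R^m\Lf\},$$
the branch $g_w$ is regular on $J$ and contracts $J$ into its interior. On $J$,
$$\Bigl|\frac1n\log|g_w'|+\chi(\nu)\Bigr|<\varepsilon\quad(w\in W_1),\qquad-\frac1n\log|g_{u_0}'|<\chi_*+\varepsilon .$$
\end{lemma}

\begin{proof}
We use Katok's theorem in the following form \cite[Section 4]{PRL}. If $\nu'$ is ergodic, $\chi(\nu')>0$ and $\varepsilon'>0$, there is a compact invariant uniformly expanding set $Y\subset X$, of topological entropy at least $H(\nu')-\varepsilon'$, on which every invariant measure has exponent within $\varepsilon'$ of $\chi(\nu')$.

For large $k$, the function $\frac1k\log|(Q^{(k)})'|$ is then within $2\varepsilon'$ of $\chi(\nu')$ on $Y$. The points $x\in Y$ have at least $e^{k(H(\nu')-\varepsilon')}$ itineraries $w$ of length $k$. The branch $g_w$ is regular, with bounded distortion, on a neighbourhood of $Q^{(k)}(x)$ of a fixed radius $\delta$. Among any three consecutive points of an orbit, one is at a definite distance from the ends of $G$. After deleting at most two initial letters, and keeping the words of the most frequent length, we may therefore assume that $x$ lies in a fixed compact subset of $G$.

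The preimages of $p$ are dense, and their orbits avoid $0$. Hence there are finitely many words $w'$, regular at $p$, such that the points $g_{w'}(p)$ are $\delta/2$-dense in $X$. Choose $J$ so small that $g_\R$ contracts it, $g_\Lf(J)\subset G$, and all $g_{w'}(J)$ have length less than $\delta/2$. Then choose $m$ so that $g_{\R^m\Lf}$ contracts $J$ into its interior.

For a fixed large $m'$, and a suitable $w'$ for each $w$, the words $\R^{m'}ww'\R^m\Lf$ contract $J$ into its interior. Append boundedly many letters $\R$ to make their lengths equal. These operations change the number of words and their derivatives only by bounded factors.

Do this, with a common $J$, for each ergodic component of $\nu$. Concatenating the resulting words, with lengths proportional to the weights of the components, gives $W_1$. Taking for $Y$ a cycle with exponent close to $\chi_*$ gives $u_0$.
\end{proof}

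\subsection{A word that meets the critical point}

Let $W^*$ be the set of finite concatenations of words of $W$, including the empty word. Call a word $v$ a \emph{loop} at a real parameter if $g_v$ is regular at $p$ and $g_v(p)\in G$. Equivalently, all radicands of $g_{\R\R v}$ at $p$ are positive.

\begin{lemma}\label{loop}
Let $W$ be given by Lemma \ref{horse} at the parameter $\bar a$. There are a closed interval $I$ with rational ends, points $a_0<\bar a$ interior to $I$, and a word $v=v'sv''$, where $s$ is a letter, with the following properties.

\emph{(a)} There are a complex neighbourhood $U$ of $I$ and constants $\rho>0$, $q<1$, $C$ such that, for $a\in U$, $|z-p(a)|\le2\rho$, $w\in W^*$ and $k\geq0$, the radicands of $g_w$ at $z$ have real part at least $1/C$ and modulus at most $C$, and
$$|g_w'(z)|\le Cq^{|w|},\qquad|g_{\R^kw}(z)-p(a)|\le Cq^k .$$

\emph{(b)} The word $v$ is a loop for $a_0<a\le\max I$.

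\emph{(c)} At $a_0$, the branch $g_{v''}$ is regular at $p$, the branch $g_{v'}$ is regular at $0$, and $g_{v'}(0)\in G$. The function $\xi(a)=a-g_{v''}(p(a))$ satisfies $\xi(a_0)=0$ and $\xi'(a_0)>0$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the subshift generated by infinite concatenations of words of $W$. At $\bar a$ it codes a compact uniformly expanding set. It does so also at every $a\ge2$. For $a>2$, the whole of $X$ is expanding. For $a=2$, the runs of $\Lf$ in $\Sigma$ are bounded, so the coded set avoids $0$ and $\pm2$, and we can use the conjugacy with the tent mapping.

Expanding sets persist under small complex changes of the parameter, with uniform bounds for the inverse branches along their orbits. By compactness, (a) holds on an interval $I$ whose interior contains $\min(\bar a,2)$ and $\bar a$.

Next we find a loop at $\bar a$ that is not a loop at some smaller parameter $\hat a$ interior to $I$. If $\bar a>2$, take $\hat a<2$ and $v=\Lf^k$ with $k$ large. At $\hat a$ the point $g_v(p)$ is close to the negative fixed point, which lies outside $\overline G$.

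If $\bar a<2$, use the density of hyperbolic parameters \cite{GS,L} to choose $\hat a<\bar a$ with an attracting cycle that is not superattracting. The kneading sequence is periodic at $\hat a$ and is not periodic at $\bar a$. It depends monotonically on the parameter \cite{MT}, so it is strictly larger at $\bar a$. At $\bar a$, choose a preimage $g_v(p)\in G$ of $p$ very close to the critical value. Its itinerary exceeds the kneading sequence of $\hat a$, so $v$ is not a loop at $\hat a$.

Let $(a_0,\bar a]$ be the maximal interval of this form on which $v$ is a loop. Then $a_0\ge\hat a$, and shrinking $I$ on the right gives (b). Replace $v$ by $\R\R v$, which is a loop for the same parameters.

At $a_0$ the radicands of $g_{\R\R v}$ at $p$ are nonnegative, and one belonging to a letter $s$ of $v$ vanishes. So the critical orbit lands on $p$. No second radicand vanishes, for then $0$ would be periodic. This proves (c), except for the derivative.

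The transversality theorem of Douady and Hubbard \cite{DH} states that when the critical value is preperiodic to a repelling cycle, its difference from the holomorphic continuation of that preperiodic point has a simple zero in the parameter. Thus $\xi'(a_0)\ne0$. The derivative is positive because $\xi>0$ to the right of $a_0$.
\end{proof}

\subsection{Separating the multipliers}

Fix $W,v,I$ as in Lemma \ref{loop}. For the rest of the paper,
$$b=\lfloor T^{1/10}\rfloor .$$
For $w\in W^*$, let $d_w$ be the value of $|g'_{v''\R^bw}(p)|$ at the parameter $a_0$. A \emph{library} is a set $\mathcal F\subset W^*$ of words of one length, at most $b^2$, such that all their $d_w$ lie in one interval $[d,2d]$. A \emph{block} is a word
$$\R^b\,v\,\R^b\,w\,\R^b\,t,\qquad w\in\mathcal F,\quad t\in W^*.$$
We call $t$ its \emph{tail}. A word of length $T$ written as a concatenation of blocks is \emph{admissible}. Its \emph{content} is the set of library words $w$ used in its blocks. For $a\in(a_0,\max I]$ and large $T$, an admissible word $\omega$ has a unique fixed point near $p$, which defines $\ell_\omega$.

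\begin{lemma}\label{sep}
For all $a\in(a_0,\max I]$ outside a set of Hausdorff dimension zero, the following holds when $T$ is large enough. If $\omega,\omega'$ are admissible over the same library and have different contents, then
$$|\ell_\omega(a)-\ell_{\omega'}(a)|\ge\exp(-e^{b^3}).$$
\end{lemma}

\begin{proof}
It suffices to treat a compact interval $I'\subset(a_0,\max I]$. All constants below are independent of the library and of the words.

\emph{Step 1: the singular parameters.} Let $V\subset U$ be a small disc centred at $a_0$. For $w\in\mathcal F$ put
$$\xi_w(a)=a-g_{v''\R^bw}(p(a)).$$
By (a), $\xi_w=\xi+O(q^b)$ near $\overline V$. If $V$ is small and $T$ is large, (c) gives $\re\xi_w'\ge c$ in $V$. Since $\xi_w$ is real on the real axis, it has a real zero $a_w=a_0+O(q^b)$, and
\begin{equation}\label{imag}
\im\xi_w(a)\ge c\im a\qquad(a\in V,\ \im a>0).
\end{equation}

We have $e^{-Cb^2}\le d\le Cq^b$. The function $\log|g'_{v''\R^bw}(p(a))|$ is harmonic and $O(b^2)$ in $V$. Together with Koebe's distortion theorem, this gives
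\begin{equation}\label{koebe}
cd\le|g'_{v''\R^bw}(z)|\le Cd\qquad(|a-a_0|<1/T,\ |z-p(a)|\le\rho).
\end{equation}
Different library words give branches with disjoint images. Koebe's one-quarter theorem therefore yields
\begin{equation}\label{gap}
|\xi_u(a_w)|=|\xi_u(a_w)-\xi_w(a_w)|\ge cd\qquad(u,w\in\mathcal F,\ u\ne w).
\end{equation}

\emph{Step 2: analytic continuation.} Put $y=q^{b/2}d$ and
$$\Omega_1=\{a\in V:\im a>T^{-2}\}\cup\{a:|a-a_0|<1/T,\ \im a>y\}.$$
Take a compact segment in $(a_0,\max I]$ that contains $I'$ and meets $V$, and let $\Omega_2$ be a fixed thin complex neighbourhood of it. Put $\Omega=\Omega_1\cup\Omega_2$.

Evaluate a block with library word $w$ at a point $z$ with $|z-p(a)|\le\rho$. Call the radicand belonging to the letter $s$ of $v$ \emph{critical}. Since $g_{\R^bt}(z)=p+O(q^b)$, this radicand is $\xi_w(a)+O(q^b)$ for $a\in V$. By \eqref{koebe}, it is
\begin{equation}\label{crit}
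\xi_w(a)+O(q^bd)\qquad\text{for }|a-a_0|<1/T .
\end{equation}
By \eqref{imag}, for $a\in\Omega_1$ the critical radicand is therefore small and has imaginary part at least $cy$. By (c), the remaining branch $g_{\R^bv'}$ is regular at both of its square roots and sends them to $p+O(q^b)$.

So for $a\in\Omega_1$ every block is regular on the disc $|z-p|\le\rho$ and maps it to $p+O(q^b)$. For $a\in\Omega_2$ the same follows from (a) and (b). Hence $g_\omega$ has a unique fixed point in this disc, holomorphic in $a\in\Omega$. All radicands have modulus between $cy$ and $C$, and the non-critical ones have real part at least $c$. Thus \eqref{ell} continues $\ell_\omega$ holomorphically to $\Omega$, with $|\ell_\omega|\le CTb^2\le T^2$.

\emph{Step 3: reading the content.} Let $w$ belong to the content of $\omega$ but not to that of $\omega'$. Compare the parameters
$$a^{(j)}=a_w+2^jiy\in\Omega_1,\qquad j=1,2.$$
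By \eqref{crit}, the critical radicand of a block with library word $u$ equals
$$\xi_u(a_w)+2^jiy\,\xi_u'(a_w)+O(q^bd).$$
For $u\ne w$ this is $\xi_u(a_w)(1+O(q^{b/2}))$, by \eqref{gap}. For $u=w$ it is $2^jiy\,\xi_w'(a_w)(1+O(q^{b/2}))$.

Each non-critical radicand is a holomorphic function, uniformly bounded on a fixed neighbourhood, of $a$ and one further variable. That variable is either the point at which its block is evaluated or the square root of the critical radicand. At both parameters the former is $p(a_0)+O(q^b)$ and the latter is $O(q^{b/2})$. So each non-critical radicand changes by $O(q^{b/2})$ between $a^{(1)}$ and $a^{(2)}$.

Summing in \eqref{ell}, we see that $\re(\ell_\omega-\ell_{\omega'})$ increases by at least $\frac12\log2-O(Tq^{b/2})$. Hence $|\ell_\omega-\ell_{\omega'}|\ge\frac16$ at one of the two parameters.

\emph{Step 4: returning to real parameters.} The function $\Phi=(\ell_\omega-\ell_{\omega'})/(2T^2)$ satisfies $|\Phi|\le1$ in $\Omega$. For $2y\le t\le c$, the disc with centre $a_w+it$ and radius $t/4$ lies in $\Omega_1$. Since $\log(1/y)=O(b^2)$, the parameter found in Step 3 can be joined to any point of $I'$ by a chain of $O(b^2)$ discs, along which the three circles theorem applies with uniform constants.

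Cover $I'$ by finitely many fixed discs $D$ whose fourfold dilates lie in $\Omega_2$. On each of them we obtain
$$\max_D|\Phi|\ge e^{-K},\qquad K=e^{Cb^2}.$$
By Jensen's formula and Harnack's inequality, $\Phi$ has at most $CK$ zeros $\zeta_j$ in the doubled disc, and $|\Phi(a)|\ge e^{-CK}\prod_j|a-\zeta_j|$ in $D$. Outside $CK$ intervals of length $2e^{-T^2}$, we therefore have on $I'$
$$|\Phi|\ge e^{-CKT^2}\ge\exp(-e^{b^3}).$$
There are at most $4^T$ pairs of words, and $\sum_T4^TKe^{-\beta T^2}<\infty$ for every $\beta>0$. Hence the parameters that are excluded for infinitely many $T$ form a set of Hausdorff dimension zero.
\end{proof}

There are only countably many triples $(W,v,I)$, and each determines $a_0$. Let $Z$ be the union of all their exceptional sets and of the parameters with finite critical orbit. Then $Z$ has Hausdorff dimension zero.

\subsection{Prescribing the multipliers}

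\begin{lemma}\label{many}
Let $a\in\HH\setminus Z$, let $\nu$ be as in Lemma \ref{horse}, and write $H=H(\nu)$, $\chi=\chi(\nu)$. Suppose that
$$\chi_*<\chi_0<\chi_1<\chi,\qquad0<\sigma<H/(\chi-\chi_*).$$
Then for all large $T$, every $x\in[\chi_0T,\chi_1T]$ and either sign, there are at least $e^{\sigma(x-\chi_*T)}$ cycles of length $T$ whose multipliers have that sign and satisfy
$$\bigl|\log|\mu|-x\bigr|\le e^{-b^4},$$
with the numbers $\log|\mu|$ at mutual distances at least $\exp(-e^{b^3})$.
\end{lemma}

\begin{proof}
Apply Lemmas \ref{horse} and \ref{loop} with a small $\varepsilon$. For a fixed large $m'$, the word $\R^{m'}v\R^{m'}$ also contracts $J$ into itself. All words below are thus compositions of finitely many fixed contractions of $J$, and $\log|g_w'|$ is Lipschitz on $J$, uniformly in such $w$. In particular, replacing one factor of bounded length by another changes $\ell_\omega$ by $O(1)$.

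\emph{Step 1: small corrections.} The Koenigs coordinate $\kappa=\lim_k\lambda^k(g_{\R^k}-p)$ is analytic on $G$. It satisfies $\kappa'>0$, $\kappa'(p)=1$, and
\begin{equation}\label{koenigs}
|g_{\R^k}'(z)|=|\lambda|^{-k}\,\kappa'(z)/\kappa'(g_{\R^k}(z)).
\end{equation}
Taking $k=1$ shows that $\kappa'\to\infty$ as $z\to a$. As $z\to a-a^2$ we have $g_\R(z)\to a$, so $\kappa'\to\infty$ there too. Since $a\ne2$, the interval $G$ is not symmetric. Hence the analytic function
$$\Psi(z)=\log\kappa'(z)-\log\kappa'(-z)$$
is unbounded on $G\cap(-G)$, and so is not constant.

Let $z_i=g_{\R^{i+1}}(-p)$ and $\Delta_i=\Psi(z_i)-\Psi(p)$. We have $z_i-p\sim\kappa(-p)\lambda^{-i-1}$ with $\kappa(-p)\ne0$. Thus $\Delta_i$ is asymptotic to a nonzero constant times $\lambda^{-ji}$, for some integer $j\ge1$. For even $i\ge i_0$, with a suitable even $i_0\geq m$, the numbers $\Delta_i$ have one sign and decrease geometrically, with bounded ratios $\Delta_i/\Delta_{i+2}$.

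Put $B=b^5$ and
$$\Gamma_i=\R^B\,\Lf\,\R^i\,\Lf\,\R^{2B-i}\in W^*,\qquad m\le i\le B.$$
These words all have the same number of each letter. Use $g_\Lf=-g_\R$ and apply \eqref{koenigs} three times. For $z\in J$ this gives $g_{\Gamma_i}(z)=p+O(q^B)$ and
$$-\log|g_{\Gamma_i}'(z)|=(3B+2)\log|\lambda|-\log\kappa'(z)-\log\kappa'(-p)+\Psi(z_i)+O(q^B).$$
Consequently, replacing a factor $\Gamma_B$ of $\omega$ by $\Gamma_i$ changes $\ell_\omega$ by $\Delta_i+O(q^B)$. It changes neither the length of $\omega$ nor the sign of the multiplier.

\emph{Step 2: the words.} Consider all concatenations of $\lfloor b^2/n\rfloor$ words of $W_1$, and let $L$ be their length. Their numbers $d_w$ lie in $[e^{-Cb^2},C]$, so among them there is a library with
$$|\mathcal F|\ge e^{L(H-\varepsilon)}/(Cb^2).$$
Put
$$k=\Bigl\lfloor(1-\sqrt\varepsilon)\,\frac{x-\chi_*T}{(\chi-\chi_*)L}\Bigr\rfloor ,$$
so that $cT\le kL\le(1-c)T$.

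Given a $k$-element subset of $\mathcal F$, form $k$ blocks with this content. Leave all tails empty except the last, which is $t_1t_2t_3$, chosen as follows.
\begin{itemize}
\item $t_1$ is a concatenation of words equal to $u_0$ or to a fixed $u_1\in W_1$.
\item $t_2$ consists of $A$ copies of $\Gamma_B$ for each even $i\in[i_0,i_1]$. Here $A$ is a large constant, and $i_1=O(b^4)$ is even with $|\Delta_{i_1}|<\frac12e^{-b^4}$. The length of $t_2$ is $O(b^9)$.
\item $t_3$ is $\R^l$ or $\R^m\Lf\R^{l-m-1}$, where $b^6\le l<b^6+n$.
\end{itemize}
Choose $l$ and the number of factors of $t_1$ so that the total length is $T$. The two forms of $t_3$ give opposite signs, and we always use the one that gives the required sign.

Apart from the library words and $t_1$, the word $\omega$ has $o(T)$ letters. If $t_1$ contains only $u_0$, then for small $\varepsilon$ and large $T$
$$\ell_\omega\le kL\chi+(T-kL)\chi_*+\varepsilon T+o(T)\le x-\sqrt\varepsilon(\chi_0-\chi_*)T+\varepsilon T+o(T)<x .$$
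If $t_1$ contains only $u_1$, then $\ell_\omega\ge(\chi-\varepsilon)T-o(T)>x$.

Change the factors of $t_1$ one at a time. Each change, together with the adjustment of $t_3$, moves $\ell_\omega$ by at most a constant $C_1$ independent of $A$. So we can arrange that $x-\ell_\omega$ has modulus at most $C_1$ and is zero or of the sign of the $\Delta_i$.

Take $A$ larger than $C_1/|\Delta_{i_0}|$ and all the ratios $\Delta_i/\Delta_{i+2}$. The greedy algorithm writes $x-\ell_\omega$ as $\sum n_i\Delta_i$, over even $i\in[i_0,i_1]$ with integers $0\le n_i\le A$, up to an error less than $|\Delta_{i_1}|$. For each $i$, replace $n_i$ copies of $\Gamma_B$ in $t_2$ by $\Gamma_i$. By Step 1, we now have
$$|\ell_\omega-x|\le\tfrac12e^{-b^4}+O(b^4q^B)\le e^{-b^4}.$$

\emph{Step 3: counting.} The cyclic word $\omega$ has one run of letters $\R$ of length at least $b^6-m-1$, and all its other runs have length $O(b^5)$. So it is not a proper power, and its cycle has least period $T$.

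Different subsets of $\mathcal F$ give separated multipliers, by Lemma \ref{sep}. Since $\log k=o(L)$, the number of subsets is at least
$$(|\mathcal F|/k)^k\ge e^{kL(H-\varepsilon)-o(T)}\ge e^{\sigma(x-\chi_*T)},$$
provided $\varepsilon$ is small enough.
\end{proof}

\section{Main result}

\begin{theorem}\label{main}
For every $h\in\HH$,
$$\limsup_{T\to\infty}\frac{\log N_T}{T}\le\gamma_1,\qquad\limsup_{T\to\infty}\frac{\log N_T^+}{T}\le\gamma_{1/2}.$$
There is a set $Z$ of Hausdorff dimension zero such that, for every $h\in\HH\setminus Z$,
$$\lim_{T\to\infty}\frac{\log N_T}{T}=\gamma_1>0,\qquad\lim_{T\to\infty}\frac{\log N_T^+}{T}=\gamma_{1/2}>0 .$$
\end{theorem}

Positivity is immediate. The nonzero fixed point and the $2$-cycle have multipliers $2-h$ and $4+2h-h^2$, so their exponents differ when $h\ne4$. One of them exceeds $\chi_*$. In \eqref{gamma}, take the measure on that cycle with a small admixture of a measure of positive entropy.

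For the upper bounds we first count large multipliers. Let $H_k(\nu)$ be $\frac1k$ times the entropy of the distribution of itineraries of length $k$. For invariant $\nu$ that do not charge the critical point, $H_k(\nu)$ decreases to $H(\nu)$. Suppose that invariant measures $\nu_j$, with $\chi(\nu_j)\ge0$, converge weakly to $\nu$. Then
\begin{equation}\label{usc}
\limsup_j\chi(\nu_j)\le\chi(\nu),\qquad H_k(\nu_j)\to H_k(\nu).
\end{equation}
Indeed, the first relation is the upper semicontinuity of $\log|f'|$. It shows that $\nu$ charges neither the critical point nor its preimages, which gives the second. The same holds if the $\nu_j$ belong to parameters $h_j\to h$.

Fix $\varepsilon>0$ and put
$$S_*=e^{\chi_*T},\qquad S=S_*e^{(\gamma_\alpha/\alpha+\varepsilon)T}.$$
Let $\nu_T$ be equidistributed on the points of the $T$-cycles with $|\mu|>S$, when there are any. The number of these points is $e^{TH_T(\nu_T)}$. Every limit $\nu$ of the $\nu_T$ has $\alpha(\chi(\nu)-\chi_*)>\gamma_\alpha$, and therefore $H(\nu)\le\gamma_\alpha$. Since $H_T\le H_k$ for $T\ge k$, relation \eqref{usc} gives
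\begin{equation}\label{count}
\#\{T\text{-cycles with }|\mu|>S\}\le e^{\gamma_\alpha T+o(T)}.
\end{equation}

Below, $M$ is the set of multipliers to be stabilized, and $\mathcal T_n$ is the Chebyshev polynomial. We use $\mathcal T_n(1+t)\ge1+n^2t$ for $t\ge0$. With $E=\max_X|f'|$, every $\mu\in M$ satisfies $S_*\le|\mu|\le E^T$. So \eqref{stab} holds whenever $|r(\mu)|<1/E$.

\subsection{Case $M\subset(-\infty,-1)$}

Here $\alpha=\frac12$. Take $n=\lceil\sqrt{ES/S_*}\,\rceil$ and
$$r(\mu)=\frac{\mathcal T_n\bigl(1+2(\mu+S_*)/S\bigr)}{\mathcal T_n\bigl(1+2(1+S_*)/S\bigr)}\prod_{\mu_j\in M,\ \mu_j<-S}\frac{\mu-\mu_j}{1-\mu_j}.$$
We have $r(1)=1$, and all zeros of $r$ are negative, so the control is convex. On $[-S,-S_*]$ the first factor has modulus less than $1/E$, and the product has modulus at most $1$. The remaining multipliers are zeros of $r$. By \eqref{count}, the degree is at most $e^{(\gamma_{1/2}+\varepsilon)T}$ for large $T$. This proves the upper bound for $N_T^+$.

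\subsection{Case $M\subset\mathbb R\setminus[-1,1]$}

Here $\alpha=1$. Take
$$r(\mu)=r_1(\mu)\prod_{\mu_j\in M,\ |\mu_j|>S}\frac{\mu_j^2-\mu^2}{\mu_j^2-1}.$$
The product has modulus at most $1$ for $1\le|\mu|\le S$. If $\chi_*>0$, let $n=\lceil\sqrt E\,S/S_*\rceil$ and
$$r_1(\mu)=\frac{\mathcal T_n\bigl(1+2(S_*^2-\mu^2)/S^2\bigr)}{\mathcal T_n\bigl(1+2(S_*^2-1)/S^2\bigr)}.$$
For large $T$ we have $|r_1(\mu)|<1/E$ when $S_*\le|\mu|\le S$.

If $\chi_*=0$, take the least odd $n\ge2S$ and the polynomial of \cite[Theorem 4.3]{DIS}, given by $\mu r_1(\mu)=(-1)^{(n-1)/2}\mathcal T_n(\mu\sin\frac{\pi}{2n})$. For $1<|\mu|\le S$ and $T\ge2$ it satisfies $|r_1(\mu)|\le|\mu|^{-1}<|\mu|^{-1/T}$.

In both cases $r(1)=1$, all $T$-cycles are stabilized, and the degree is at most $e^{(\gamma_1+\varepsilon)T+o(T)}$. This proves the upper bound for $N_T$.

\subsection{The lower bound in both cases}

The next lemma lets a finite set of multipliers play the role of an interval.

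\begin{lemma}\label{disc}
Let $k\ge2$ be an integer, and let $\eta>0$ satisfy $\tau:=2k\eta\le\frac1{16}$. Let $\varphi$ be holomorphic near the closed unit disc, with $|\varphi|\le e^K$ on that disc, where $K>0$. Suppose that each interval $[(2j-1)\eta,2j\eta]$, $1\le j\le k$, contains more than $K$ points, at mutual distances at least $2e^{-k}$, at which $|\varphi|\le1$. Then, with an absolute constant $C$,
$$\log|\varphi(0)|\le\frac{C\log k}{\log(1/\tau)}\,K .$$
\end{lemma}

\begin{proof}
We may assume $|\varphi(0)|\ge1$. By Jensen's formula, $\varphi$ has at most $K$ zeros in $|z|\le1/e$. So in the $j$-th interval one of the given points, say $x_j$, is at distance at least $e^{-k}$ from all zeros. Write
$$K-\log|\varphi|=P+\sum_\zeta\mathcal G(\cdot,\zeta),$$
where $P\ge0$ is harmonic, $\mathcal G$ is the Green function of the disc, and $\zeta$ runs over the zeros.

We claim that the mean of each summand over $x_1,\dots,x_k$ is at most $1+\epsilon$ times its value at $0$, where $\epsilon=C\log k/\log(1/\tau)$. For $P$, and for zeros with $|\zeta|\ge\sqrt\tau$, this is Harnack's inequality in the disc $|z|<\sqrt\tau$.

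For the other zeros, $\mathcal G(0,\zeta)=\log(1/|\zeta|)\ge\frac12\log(1/\tau)$ and $\mathcal G(x_j,\zeta)\le\log(2/|x_j-\zeta|)$. If $|\zeta|\ge2\tau$, this gives $\mathcal G(x_j,\zeta)\le\mathcal G(0,\zeta)+\log4$. If $|\zeta|<2\tau$, all but at most one of the $x_j$ are at distance at least $\eta/2$ from $\zeta$, and the mean is at most
$$\log\frac4\eta+\frac{k+\log2}{k}\le\mathcal G(0,\zeta)+\log(16k)+2 .$$
This proves the claim. Since $|\varphi(x_j)|\le1$, it gives $K\le(1+\epsilon)(K-\log|\varphi(0)|)$, and the lemma follows.
\end{proof}

Let $h\in\HH\setminus Z$, where $Z$ is the set from Section 3 written in terms of $h$. Let $r$ be a control of horizon $N$ that stabilizes all $T$-cycles if $\alpha=1$, or all $T$-cycles with negative multiplier if $\alpha=\frac12$. Convexity will not be used.

Take a measure $\nu$ for which the minimum in \eqref{gamma} is positive. Its ergodic components with nonpositive exponent have zero entropy, by Ruelle's inequality. Replacing them by the mass at the nonzero fixed point lowers neither $H(\nu)$ nor $\chi(\nu)$. The barycentre of a distribution on a bounded planar set lies in the convex hull of that set. We may therefore assume that $\nu$ is as in Lemma \ref{horse}.

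Choose $\chi_0,\chi_1,\sigma$ as in Lemma \ref{many}, with $\sigma<\alpha$. Put $S_0=e^{\chi_0T}$ and $S_1=e^{\chi_1T}$, and let $S\ge1$ now be a variable. Define
$$u=\log^+|e^{\chi_0}r|,\qquad\MM(S)=\max_{|z|\le S}u(z).$$
Since $r(1)=1$, we have $\MM(S)\ge\chi_0>0$. By \eqref{stab}, $u$ vanishes at every $\mu\in M$ with $|\mu|\ge S_0$.

Suppose that $S_0\le S\le S_1/2$ and $\MM(2S)<(S/S_*)^\sigma$. Apply Lemma \ref{disc} with
$$\varphi(z)=e^{\chi_0}r(-S(1+z)),\quad K=\MM(2S),\quad k=\lceil e^{b^3}\rceil+1,\quad\eta=4e^{-b^4}.$$
The required points are supplied by Lemma \ref{many}, with $x=\log S+\log(1+(2j-\frac12)\eta)$. We obtain
\begin{equation}\label{axis}
u(-S)\le\frac Cb\,\MM(2S).
\end{equation}
If $\alpha=1$, the same bound holds for $u(S)$.

Fix $A\ge4$ so large that $3A^{-\alpha}\le\frac12(2A)^{-\sigma}$. We claim that, for large $T$ and $S_0\le S\le S_1/(2A)$,
\begin{equation}\label{step}
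\MM(2AS)<(S/S_*)^\sigma\quad\Longrightarrow\quad\MM(S)\le(2A)^{-\sigma}\MM(2AS).
\end{equation}
Indeed, \eqref{axis} gives $u\le(C/b)\MM(2AS)$ on $[-AS,-S]$, and also on $[S,AS]$ if $\alpha=1$.

Let $\alpha=\frac12$, and consider the disc $|z+S|<(A-1)S$ slit along $[-AS,-S]$. From a point with $|z|\le S$, the harmonic measure of its boundary circle is at most
$$\frac4\pi\arctan\sqrt{\frac2{A-1}}\le3A^{-1/2}.$$
Hence $\MM(S)\le(3A^{-\alpha}+C/b)\MM(2AS)$. For $\alpha=1$ the same inequality follows by applying this argument to the subharmonic function $w\mapsto\max\{u(z):z^2=-w\}$, with $S^2,A^2$ in place of $S,A$. This proves \eqref{step}.

Put $S^{(j)}=(2A)^jS_0$. We show by induction that
$$\MM(S^{(j)})\ge\chi_0(2A)^{j\sigma}\qquad\text{as long as }S^{(j)}\le S_1 .$$
This holds for $j=0$. Suppose that it holds for $j$ and fails for $j+1$. Since $S_0/S_*\to\infty$, for large $T$ we then have
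$$\MM(S^{(j+1)})<\chi_0(2A)^\sigma(S^{(j)}/S_0)^\sigma<(S^{(j)}/S_*)^\sigma .$$
Now \eqref{step} gives $\MM(S^{(j)})<\chi_0(2A)^{j\sigma}$, a contradiction. Consequently
\begin{equation}\label{big}
\MM(S_1)\ge c\,e^{\sigma(\chi_1-\chi_0)T}.
\end{equation}

It remains to compare $\MM(S_1)$ with $N$. Either $N>e^{\sigma(\chi_1-\chi_*)T}$, or Lemma \ref{many} with $x=\chi_1T$ provides $N$ multipliers in $M$ near $-S_1$, at mutual distances at least $\frac12S_1\exp(-e^{b^3})$. In the second case, Lagrange interpolation at these points gives
$$e^{\MM(S_1)}\le N\bigl(6\exp(e^{b^3})\bigr)^{N-1},$$
so that $\MM(S_1)\le CNe^{b^3}$. By \eqref{big}, in both cases
$$N\ge e^{\sigma(\chi_1-\chi_0)T-o(T)}.$$
Let $\chi_0\to\chi_*$, $\chi_1\to\chi(\nu)$ and $\sigma\to\min\{\alpha,H(\nu)/(\chi(\nu)-\chi_*)\}$. The rate tends to $\min\{H(\nu),\alpha(\chi(\nu)-\chi_*)\}$. Taking the supremum over $\nu$ completes the proof of Theorem \ref{main}. \qed

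\section{Examples}

\subsection{Logistic mapping, $h=4$}

This mapping is conjugate to the tent mapping of slope $2$, smoothly except at the ends of the interval. All cycles of length $T\ge2$ have multipliers $\pm2^T$. The polynomials
$$r(\mu)=\frac{4^T-\mu^2}{4^T-1},\qquad r(\mu)=\frac{2^T+\mu}{2^T+1}$$
show that $N_T\le3$ and $N_T^+\le2$.

On the other hand, every invariant measure has the form $\nu=t\delta_0+(1-t)\nu'$ with $\nu'(\{0\})=0$. The conjugacy gives $\chi(\nu')=\log2$, and $f'(0)=4$. Hence $\chi_*=\log2$,
$$\chi(\nu)=(1+t)\log2,\qquad H(\nu)\le(1-t)\log2,$$
and equality is possible for every $t$. Therefore $\gamma_\alpha=\frac{\alpha}{1+\alpha}\log2>0$. Thus the exceptional set in Theorem \ref{main} cannot be omitted.

\subsection{Logistic mapping, $h>4$}

\begin{theorem}\label{explicit}
For $h>4$ we have $\chi_*=\log(h-2)$. With $\Lambda=\log\frac h{h-2}$,
$$\frac{\alpha\Lambda\log2}{\alpha\Lambda+\log2}\le\gamma_\alpha\le\alpha\Lambda .$$
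In particular $\gamma_\alpha\sim2\alpha/h$ as $h\to\infty$. As $h$ decreases to $4$,
$$\gamma_1\to\tfrac12\log2,\qquad\gamma_{1/2}\to\tfrac13\log2 .$$
\end{theorem}

\begin{proof}
A direct calculation gives
$$f'(x)^2\,\frac{x(1-x)}{f(x)(1-f(x))}=4+\frac{h-4}{1-f(x)}.$$
On a cycle $\{\eta_1,\dots,\eta_T\}$ other than $\{0\}$, we have $\prod_jh(1-\eta_j)=1$. Multiply the identity along the cycle and use the superadditivity of the geometric mean:
$$|\mu|^{2/T}=\prod_j\Bigl(4+\frac{h-4}{1-\eta_j}\Bigr)^{1/T}\ge4+(h-4)h=(h-2)^2 .$$
Equality holds at the nonzero fixed point, while $f'(0)=h$. So $\chi_*=\log(h-2)$.

The upper bound follows from $|f'|\le h$ on $X$. For the lower bound take $\nu=t\delta_0+(1-t)\nu'$, where $\nu'$ is the measure of maximal entropy. It is a limit of periodic measures, so $\chi(\nu')\ge\chi_*$. Thus $H(\nu)=(1-t)\log2$ and $\chi(\nu)-\chi_*\ge t\Lambda$, and it remains to optimize in $t$.

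As $h\downarrow4$, the lower bound tends to $\frac\alpha{1+\alpha}\log2$, which is the value of $\gamma_\alpha$ at $h=4$. Applying \eqref{usc} to nearly extremal measures shows that $\limsup\gamma_\alpha$ does not exceed this value.
\end{proof}

Let $h\notin Z$ be slightly larger than $4$. By Lemma \ref{many}, there are $2^{T-o(T)}$ distinct multipliers of each sign, so making all of them zeros of $r$ requires that many iterates. The Chebyshev factor of Section 4.2 alone, with $S=h^T$, has degree of order $(h/(h-2))^T$, which again has a growth rate close to $\log2$. The optimal horizon has a growth rate close to that of $2^{T/2}$, and in the convex case close to that of $2^{T/3}$.

\section{Conclusion}

For the mixing logistic mappings outside a set of parameters of Hausdorff dimension zero, we have found the exponential growth rate of the least horizon that stabilizes all $T$-cycles. The rate is attained by combining a Chebyshev polynomial with exact cancellation of the largest multipliers. For negative multipliers, convexity costs nothing on this scale, since the lower bound holds for arbitrary real coefficients. The bounded horizons of the tent mapping and of the logistic mapping with $h=4$ are therefore not typical of this family.

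The results concern local stability only and say nothing about the size of the basins. The proof also does not decide whether a given parameter, such as the value $3.99$ used in \cite{DIS}, belongs to $\HH\setminus Z$. We do not know whether the limits in Theorem \ref{main} fail at any parameter of $\HH$ other than $4$. A natural next case is that of H\'enon horseshoes, whose unstable multipliers are real and can be continued in the parameters to those of the quadratic family.

\end{document}
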